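# Optimal Private Release of Embedding Vectors of Bounded Gaussian Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Feyisetan and Kasiviswanathan (2021) release embedding vectors under Lipschitz (metric) privacy by adding noise to a random projection. For a subset of the unit ball with Gaussian width $\omega$, their $(\epsilon,\delta)$-private mechanism preserves distances and inner products up to about $(\omega^2/\epsilon)^{1/3}$. We give local mechanisms with $\delta=0$ whose errors are about $(\omega/\epsilon)^{1/2}$ for distances and $(\omega/\epsilon)^{2/3}$ for inner products, and we prove matching lower bounds. For distances, the bounds match up to absolute constants in the width, radius, privacy level, number of users and failure probability. The same holds for inner products once the width exceeds a logarithmic threshold. We also determine the optimal distance error in the original setting with $\delta>0$. The pure mechanisms sketch a chain of nonlinear Lipschitz approximations of the input.

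## 1 Introduction

Text embeddings can reveal a good deal about the text behind them (Song and Raghunathan, 2020). Lipschitz privacy (Chatzikokolakis et al., 2013), a metric form of differential privacy, limits this leakage: inputs at distance $r$ must have output distributions within a factor $e^{\epsilon r}$ of each other. Adding noise directly to a $d$-dimensional embedding achieves this with error of order $d/\epsilon$ (Feyisetan et al., 2020).

The algorithm PRIVEMB of Feyisetan and Kasiviswanathan (2021) replaces the dimension by the Gaussian width $\omega$ of the set of possible embeddings. Given $n$ vectors of norm at most $\tau$, it projects them to dimension $m\asymp(\omega+\sqrt{\ln(1/\delta)})^2/\beta^2$ and adds noise. With probability $1-\delta$, all distances are preserved up to
$$2\beta\tau+4m\ln(2nm/\delta)/\epsilon .$$

We determine the best guarantee of this kind. The table takes $\tau=1\le\omega$, omits factors of $\ln n$ and $\ln(1/\delta)$, and applies when the entries are below 1. Theorem 3 gives the exact statement.

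| Mechanism | Privacy | Distance error | Inner-product error |
|---|---|---|---|
| PRIVEMB, best $\beta$ | $\delta>0$ | $(\omega^2/\epsilon)^{1/3}$ | $(\omega^2/\epsilon)^{1/3}$ |
| Net mechanism (Section 1.1) | $\delta=0$ | $(\omega^2/\epsilon)^{1/3}$ | $(\omega^2/\epsilon)^{1/3}$ |
| This paper | $\delta=0$ | $(\omega/\epsilon)^{1/2}$ | $(\omega/\epsilon)^{2/3}$ |
| This paper | $\delta>0$ | $\min\{\epsilon^{-1/2},\omega^{1/3}\epsilon^{-2/3}\}$ | not optimized |

As in PRIVEMB, users share public random matrices and each sends one message to an untrusted server. Unlike in PRIVEMB, the server computes the released vectors from all the messages. This is post-processing and costs no privacy.

### 1.1 Related Work

Boedihardjo et al. (2024) characterize, for convex sets, how accurately a point itself can be released under metric privacy. Their upper bound is the exponential mechanism on a net. With Sudakov's inequality it gives the second row of the table, which is the best earlier bound in terms of width alone that we know. Our results show that pairwise geometry can be released with polynomially smaller error.

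Kenthapadi et al. (2013) and Stausholm (2021) estimate a squared distance $r^2$ from one noisy projection by subtracting the expected squared norm of the noise. We use this correction too. Their privacy notion is based on $L_1$ adjacency. With noise level $\sigma$, their variance has order $r^4/m+\sigma^2r^2+\sigma^4m$. For $r\le\tau$, the best single $m$ then gives distance error about $\tau^{1/3}\sigma^{2/3}$, whereas ours is of the order of the noise level. Fernandes et al. (2021) study private hashing for angular distance. Nikolov (2023) uses random projections to obtain pure privacy for query release by a trusted curator.

Several of our tools are borrowed. Lemma 4 is the stable approximation construction of Cohen et al. (2020). Enforcing low sensitivity by Lipschitz extension goes back to Blocki et al. (2013) and Kasiviswanathan et al. (2013). Błasiok et al. (2019) use chaining for private query release. Our lower bound for $\delta>0$ combines the correlation-testing argument of Hadar et al. (2019) with an information bound in the style of McGregor et al. (2010).

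## 2 Preliminaries

Norms are Euclidean, and $B(x,\rho)$ is a closed ball. The symbols $C,\lesssim,\asymp,O,\Theta$ involve only absolute constants. The Gaussian width of $T$ is $\omega(T)=\mathbb E\sup_{x\in T}\langle g,x\rangle$, where $g$ is standard Gaussian.

The embeddings lie in a public compact set $\mathcal X\subset B(0,\tau)\subset\mathbb R^d$ with $\omega(\mathcal X)\le\omega$. Its diameter is at most $\min\{2\tau,3\omega\}$. There are $n\ge2$ users, the failure probability is $\gamma\le10^{-3}$, and
$$L=\ln(n/\gamma).$$

### 2.1 Background on Lipschitz Privacy

**Definition 1.** A randomized map $\mathcal A$ is $(\epsilon,\delta)$-*Lipschitz private* if for all $x,y\in\mathcal X$ and all events $U$,
$$\Pr[\mathcal A(x)\in U]\le e^{\epsilon\|x-y\|}\Pr[\mathcal A(y)\in U]+\delta .$$

In a *scheme*, a public seed $S$ is drawn independently of the data. User $i$ sends $\mathcal A(x_i,S)$ using private coins, and the server outputs vectors $w_1,\dots,w_n$. The scheme is $(\epsilon,\delta)$-*private* if $x\mapsto(S,\mathcal A(x,S))$ satisfies Definition 1. It is *purely $\epsilon$-private* if $x\mapsto\mathcal A(x,S)$ satisfies the definition with $\delta=0$ for every seed. Privacy parameters add under composition.

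A scheme has *distance error* $\alpha$ if, for every input, with probability at least $1-\gamma$,
$$\big|\|w_i-w_{i'}\|-\|x_i-x_{i'}\|\big|\le\alpha\quad\text{for all }i,i'.$$
*Inner-product error* is defined in the same way using $|\langle w_i,w_{i'}\rangle-\langle x_i,x_{i'}\rangle|$.

Let $\nu(m,\sigma)$ be the law on $\mathbb R^m$ with density proportional to $\exp(-\sqrt m\|z\|/\sigma)$. Shifting it by $v$ changes the log-density by at most $\sqrt m\|v\|/\sigma$.

### 2.2 Dimensionality Reduction

A *projection* is an $m\times d$ matrix $\Phi$ with independent $\mathcal N(0,1/m)$ entries. We use the following classical results. See Vershynin (2018) for (i)–(iv) and Kirszbraun (1934) for (v).

**Theorem 1.**

(i) *(Sudakov) An $r$-separated subset of $T$ has at most $\exp(C\omega(T)^2/r^2)$ points.*

(ii) *(Sudakov–Fernique) A $\lambda$-Lipschitz image of $T$ has width at most $\lambda\omega(T)$.*

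(iii) *(Chevet–Gordon, with Gaussian concentration) If $T\subset B(0,\rho)$, then with probability at least $1-e^{-t}$, $\ \sqrt m\sup_{v\in T}\|\Phi v\|\le\omega(T)+\rho\sqrt m+\rho\sqrt{2t}$.*

(iv) *(Johnson–Lindenstrauss) Any $p$ points map into dimension $O(1+\ln p)$ with every distance multiplied by a factor in $[1,2]$.*

(v) *(Kirszbraun) A Lipschitz map from a subset of $\mathbb R^a$ to $\mathbb R^b$ extends to $\mathbb R^a$ with the same constant.*

**Claim 2.** *Let $\Phi$, $\kappa\sim\nu(m,\sigma)$ and $\kappa'\sim\nu(m,\sigma')$ be independent. Fix $u,v$ and $1\le t\le m$. With probability $1-O(e^{-t})$,*
$$|\langle\Phi u,\Phi v\rangle-\langle u,v\rangle|\lesssim\|u\|\|v\|\sqrt{t/m},\qquad|\langle\Phi u,\kappa\rangle|\lesssim\sigma\|u\|\sqrt t,$$
$$|\langle\kappa,\kappa'\rangle|\lesssim\sigma\sigma'\sqrt{mt},\qquad\big|\|\kappa\|^2-(m+1)\sigma^2\big|\lesssim\sigma^2\sqrt{mt}.$$

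The proofs of this claim and of the statements below are in the appendices.

## 3 Our Approach

Our main result is the following.

**Theorem 3.** *In the worst case over $d$ and $\mathcal X$, the least achievable errors are as follows.*

(a) *For purely $\epsilon$-private schemes, the distance error is*
$$\Theta\Big(\min\Big\{\tau,\ \omega,\ \frac L\epsilon+\Big(\frac{\omega\sqrt L}{\epsilon}\Big)^{1/2}\Big\}\Big).$$

(b) *For $(\epsilon,\delta)$-private schemes with $\delta=\gamma\le1/n$, the distance error is*
$$\Theta\Big(\min\Big\{\tau,\ \omega,\ \frac L\epsilon+\Big(\frac L\epsilon\min\big\{\tau,(\omega^2/\epsilon)^{1/3}\big\}\Big)^{1/2}\Big\}\Big).$$

(c) *For purely $\epsilon$-private schemes, the inner-product error is*
$$O\Big(\min\Big\{\tau^2,\ \Big(\frac{\tau(\omega+\tau\sqrt L)\sqrt L}{\epsilon}\Big)^{2/3}\Big\}\Big),$$
*and this is tight whenever $\omega\ge9\tau\sqrt{L+\ln(1+\epsilon\tau)}$.*

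Releasing zero vectors attains the terms $\tau$, $\omega$ and $\tau^2$. The other upper bounds are Propositions 8 and 10, and the lower bounds are Proposition 14.

We describe the mechanisms with privacy parameter equal to an absolute constant $C_0$. Running them on $(\epsilon/C_0)\mathcal X$ and rescaling the output gives any $\epsilon$. Put $\Lambda=\lceil2L\rceil+C_*$ for a large absolute integer $C_*$, on which no other constant depends. Call a probability *negligible* if it is $O(e^{-\Lambda})$. Then $n^2$ negligible probabilities sum to at most $\gamma$.

Small width does not make a linear projection insensitive. A ball of radius $d^{-1/2}$ has width at most 1, yet for $d\gg m$ a projection stretches some of its chords by about $\sqrt{d/m}$. (The uniform sensitivity bound in Lemma 4 of Feyisetan and Kasiviswanathan therefore needs the width of the *normalized* differences. Their privacy claim holds pair by pair, as Definition 1 requires.) So we first replace the input by an approximation that is simple at every scale.

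**Definition 2.** A map $f:\mathbb R^d\to\mathbb R^d$ is $(\lambda,h)$-*regular* if it is $\lambda$-Lipschitz and $\omega(f(B(x,\rho)))\le h\rho$ for all $x,\rho$.

Both parameters add when maps are added. Precomposing with a $\mu$-Lipschitz map multiplies both by $\mu$.

**Lemma 4.** *For compact $T\subset\mathbb R^d$ and $r>0$, there is a $(2,C(1+\omega(T)/r))$-regular map $F$ with $\|F(x)-x\|\le3r$ on $T$.*

Fix a maximal 1-separated set $N\subset\mathcal X$. The projection of a regular map can be modified so that it always has low sensitivity, while rarely changing at any given point of $N$.

**Lemma 5.** *Let $f$ be $(\lambda,h)$-regular with $\lambda\sqrt m\le h$. For every $\Phi$ there is a $(7h/\sqrt m)$-Lipschitz map $\Psi:\mathbb R^d\to\mathbb R^m$ such that, for each $x\in N$,*
$$\Pr_\Phi[\Psi(x)\ne\Phi f(x)]\lesssim\ln(2+\omega)\,e^{-h^2/\lambda^2}.$$

Write $\mathrm{Sk}(x;f,h,\Phi,\sigma)=\Psi(x)+\kappa$, with fresh $\kappa\sim\nu(m,\sigma)$. This *sketch* is purely $(7h/\sigma)$-private. Each user also sends a rough location, which we call an *anchor*.

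**Claim 6.** *If $R\ge\Lambda$ and $R\ge\min\{\tau,\omega^{2/3}\}$, there is a purely 2-private $a(x)\in B(0,\tau)$, using no seed, with $\|a(x)-x\|\lesssim R$ except with negligible probability.*

> **Algorithm 1: CHAINEMB**
>
> **Pure mode.** Let $J\ge0$ be the least integer with $W:=\Lambda^{3/2}64^J\ge\omega$. Set $s=\Lambda8^J$ and $m_j=\Lambda8^j$.
>
> **Approximate mode.** Let $J\ge0$ be the least integer with $\Lambda4^J\ge\min\{\tau,\omega^{2/3}\}$. Set $s=\Lambda2^J$ and $m_j=\Lambda4^j$.
>
> For $0\le j\le J$, set $r_j=2^js$ and $\sigma_j=r_j/\sqrt{m_j}$, and draw independent public projections $\Phi_j$ with $m_j$ rows. A user holding $x$ sends the anchor $a(x)$ for $R=r_J$, together with the following.
>
> - In approximate mode: $z_j(x)=\Phi_jx+\kappa_j$ for $j\le J$, where $\kappa_j\sim\nu(m_j,\sigma_j)$.
> - In pure mode: $z_j(x)=\mathrm{Sk}(x;F_j,h_j,\Phi_j,\sigma_j)$ for $j\le J$, and $z'_j(x)=\mathrm{Sk}(x;F_{j+1},h_j,\Phi_j,\sigma_j)$ for $j<J$. Here $F_j$ comes from Lemma 4 applied to $(\mathcal X,r_j)$, and $h_j=C_1W/r_j$ for a large constant $C_1$.

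**Proposition 7.** *CHAINEMB is purely $O(1)$-private in pure mode and $(8,e^{-\Lambda})$-private in approximate mode.*

## 4 Utility Analysis

### 4.1 Distance Approximation Guarantee

For two users holding $x$ and $y$, the server forms $a=a(x)-a(y)$ and
$$Z_j=\|z_j(x)-z_j(y)\|^2-2(m_j+1)\sigma_j^2 .$$
It forms $Z_j'$ from the $z'_j$ in the same way. For $0\le\ell\le J$ it sets
$$Q_\ell=Z_\ell+\sum_{j<\ell}(Z_j-Z_j')+\mathbf 1_{\ell=J}\big(\|a\|^2-\|\Phi_Ja\|^2\big),$$
omitting the sum in approximate mode.

The statistic $Q_\ell$ is meant for distances near $r_\ell$. Its first term measures the squared distance between coarse approximations of $x$ and $y$, and the sum restores the finer scales. At the top level, the anchors cancel most of the projection error for distant pairs.

Let $\ell(t)$ be the least $\ell\le J$ with $t\le r_\ell$, or $J$ if there is none. For a large constant $C_2$, the estimate $\hat r$ is the largest $t\ge0$ satisfying
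$$|Q_{\ell(t)}-t^2|\le C_2\,s\,(t+r_{\ell(t)}),\tag{1}$$
or 0 if there is none. The server then outputs any $w_1,\dots,w_n\in\mathbb R^n$ whose distances are all within $Cs$ of the estimates, or zeros if none exist. This is a semidefinite feasibility problem in the Gram matrix.

**Proposition 8.** *CHAINEMB has distance error $O(s)$. After rescaling, this is $O\big(L/\epsilon+(\omega\sqrt L/\epsilon)^{1/2}\big)$ in pure mode. In approximate mode, with $\delta=\gamma$, it is $O\big(L/\epsilon+(L\min\{\tau,(\omega^2/\epsilon)^{1/3}\}/\epsilon)^{1/2}\big)$.*

For comparison, take $\tau=1$ and $\delta=\gamma\le1/n$, and put $E=((\omega^2+L)L/\epsilon)^{1/3}$. The bound for PRIVEMB is $\Omega(E)$ for every $\beta$. Whenever $E\le1$, ours is $O(E^{3/2})$ with pure privacy and $O(E^2)$ with the same $\delta$.

### 4.2 Inner-Product Approximation Guarantee

Deriving inner products from distances would multiply the error by $\tau$. We do better by choosing an approximation whose residual is nearly orthogonal to all of $\mathcal X$. For this subsection, set
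$$W=\omega+\tau\sqrt\Lambda,\quad k=\Big(\frac{W^2}{\tau\sqrt\Lambda}\Big)^{2/3},\quad s=\frac W{\sqrt k},\quad\eta=\sqrt{k\Lambda},\quad R=\min\{\tau,W^{2/3}\}.$$
The target error is $s^2=\tau\eta=(\tau W\sqrt\Lambda)^{2/3}$. If $s\ge\tau$, zero vectors attain it, so assume $s<\tau$. Then $\eta<s$. Since $k\ge W^{2/3}$, we also have $s\le W^{2/3}\le k$. In particular $\eta<k$, so $\Lambda<k$, and
$$\Lambda\le\eta\le s\le R\le k.\tag{2}$$
Let $J$ be the least integer with $256^{-J}s\le\eta$. By (2), $256^J\le256k/\eta$.

**Lemma 9.** *There are maps $f_0,\dots,f_J$, with sum $F$, such that for all $x,y\in\mathcal X$:*

(i) *$f_j$ is $(2\cdot3^j,\ C\sqrt k(3/16)^j)$-regular;*

(ii) *$\|f_0(x)-x\|\le3s$, and $\|f_j(x)\|\lesssim256^{-j}s$ for $j\ge1$;*

(iii) *$|\langle F(x),F(y)\rangle-\langle x,y\rangle|\lesssim s^2$.*

Lemma 4 alone would give $\tau s$ in (iii).

> **Algorithm 2: DUALEMB**
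>
> For $j\le J$, set $g_j=f_0+\dots+f_{j-1}+f_j/2$, $\ b_j=256^{-j}R$ and $m_j=\lceil\Lambda4^j(1+b_j/\eta)^2\rceil$. Draw independent public projections $\Phi_j$ with $m_j$ rows. With $C_3$ a large constant, a user sends the anchor $a(x)$ for $R$ and, for each $j\le J$,
> $$z_j(x)=\mathrm{Sk}\big(x;f_j,C_3\sqrt k(3/16)^j,\Phi_j,2^{-j}\sqrt k\big),\qquad z_j'(x)=\mathrm{Sk}\big(x;g_j,C_3\sqrt k,\Phi_j,2^j\sqrt k\big).$$
> The server estimates $\langle x,y\rangle$ by
> $$\sum_j\big(\langle z_j(x),z_j'(y)\rangle+\langle z_j'(x),z_j(y)\rangle\big)+\langle a(x),a(y)\rangle-\langle\Phi_0a(x),\Phi_0a(y)\rangle .$$

Each user sends two copies with independent private coins, so that $\langle x_i,x_i\rangle$ can be estimated too. The server obtains the $w_i$ by factoring a positive semidefinite matrix whose entries are within $Cs^2$ of the estimates.

**Proposition 10.** *DUALEMB is purely $O(1)$-private and has inner-product error $O(s^2)$. After rescaling, this is $O\big((\tau(\omega+\tau\sqrt L)\sqrt L/\epsilon)^{2/3}\big)$.*

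In the setting of the previous comparison this is $O(E^2)$, while the inner-product bound for PRIVEMB is $\Omega(E)$.

### 4.3 Performance on Linear Models

From a single user's CHAINEMB message, define
$$\tilde x=a(x)+\Phi_J^\top\big(z_J(x)-\Phi_Ja(x)\big)+\sum_{j<J}\Phi_j^\top\big(z_j(x)-z_j'(x)\big),$$
again omitting the sum in approximate mode. These vectors carry the improvement over to training loss.

**Proposition 11.** *Let $\alpha$ be the bound of Proposition 8. Let the loss be $\lambda$-Lipschitz in its first argument, and let $\theta^\star\in\Theta$ minimize the loss on the original labeled data. With probability at least $1-\gamma$,*
$$\inf_{\theta\in\Theta}\frac1n\sum_i\mathrm{loss}(\langle\tilde x_i,\theta\rangle;y_i)\le\frac1n\sum_i\mathrm{loss}(\langle x_i,\theta^\star\rangle;y_i)+O(\lambda\alpha\|\theta^\star\|).$$

## 5 Lower Bounds

By scaling, take $\epsilon=1$. The bounds hold for arbitrary messages, and even if the server need only output a number for each pair. The first lemma accounts for the dependence on $n$ and $\gamma$.

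**Lemma 12.** *Let $U_0,U_1\subset\mathcal X^2$ be disjoint, and let $\mu_0,\mu_1$ be distributions with $\mu_c(U_c)\ge1-e^{-L}$. Suppose that for every seed, the laws $P_c$ of two users' messages under $\mu_c$ satisfy $\mathrm{KL}(P_1\|P_0)\le L/2$. Then no server can, on every input and with probability $1-\gamma$, correctly classify all pairs of users that lie in $U_0\cup U_1$.*

The hard set for pure privacy lies in $\mathbb R^{kB}$, viewed as $B$ blocks of $k$ coordinates. Let $\mathcal X_1$ consist of the vectors in which every block has norm $\rho$. Let $\mathcal X_2$ consist of the vectors of norm $\rho'$ supported on one block. A user in $\mathcal X_1$ does not know which block will matter, and must spread her information over all of them.

**Lemma 13.** *Suppose $k\ge8L$ and $\rho^2\le B(k-1)L$. Every purely 1-private scheme on $\mathcal X_1\cup\mathcal X_2$ has inner-product error at least $\rho\rho'/4$. If $B=1$ and $\rho'=\rho$, its distance error is at least $\rho/2$.*

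**Proposition 14.** *The lower bounds in Theorem 3 hold.*

## 6 Concluding Remarks

We have determined how accurately distances can be released from sets of given radius and Gaussian width, under both pure and approximate Lipschitz privacy. We have done the same for inner products under pure privacy, above a logarithmic width threshold. These are worst-case rates, and particular sets may allow smaller error. The pure mechanisms use nets and Lipschitz extensions, and we do not claim that they are efficient. Efficient versions remain open, as do the exact inner-product rates for very small width and for $\delta>0$.

## References

R. Ahlswede and P. Gács. 1976. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Annals of Probability*.

D. Bakry, I. Gentil, and M. Ledoux. 2014. *Analysis and Geometry of Markov Diffusion Operators*. Springer.

J. Błasiok, M. Bun, A. Nikolov, and T. Steinke. 2019. Towards instance-optimal private query release. In *SODA*.

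J. Blocki, A. Blum, A. Datta, and O. Sheffet. 2013. Differentially private data analysis of social networks via restricted sensitivity. In *ITCS*.

M. Boedihardjo, T. Strohmer, and R. Vershynin. 2024. Metric geometry of the privacy-utility tradeoff. arXiv:2405.00329.

K. Chatzikokolakis, M. Andrés, N. Bordenabe, and C. Palamidessi. 2013. Broadening the scope of differential privacy using metrics. In *PETS*.

A. Cohen, R. DeVore, G. Petrova, and P. Wojtaszczyk. 2020. Optimal stable nonlinear approximation. arXiv:2009.09907.

N. Fernandes, Y. Kawamoto, and T. Murakami. 2021. Locality sensitive hashing with extended differential privacy. In *ESORICS*.

O. Feyisetan, B. Balle, T. Drake, and T. Diethe. 2020. Privacy- and utility-preserving textual analysis via calibrated multivariate perturbations. In *WSDM*.

O. Feyisetan and S. Kasiviswanathan. 2021. Private release of text embedding vectors. In *TrustNLP*, pages 15–27.

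U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz. 2019. Communication complexity of estimating correlations. In *STOC*.

S. Kasiviswanathan, K. Nissim, S. Raskhodnikova, and A. Smith. 2013. Analyzing graphs with node differential privacy. In *TCC*.

K. Kenthapadi, A. Korolova, I. Mironov, and N. Mishra. 2013. Privacy via the Johnson-Lindenstrauss transform. *Journal of Privacy and Confidentiality*, 5(1).

M. Kirszbraun. 1934. Über die zusammenziehende und Lipschitzsche Transformationen. *Fundamenta Mathematicae*, 22.

A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan. 2010. The limits of two-party differential privacy. In *FOCS*.

A. Nikolov. 2023. Private query release via the Johnson-Lindenstrauss transform. In *SODA*.

C. Song and A. Raghunathan. 2020. Information leakage in embedding models. arXiv:2004.00053.

N. M. Stausholm. 2021. Improved differentially private Euclidean distance approximation. In *PODS*.

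A. Tsybakov. 2009. *Introduction to Nonparametric Estimation*. Springer.

R. Vershynin. 2018. *High-Dimensional Probability*. Cambridge University Press.

## A Missing Details from Sections 2 and 3

We use the cap bound $\Pr[\langle U,v\rangle\ge c]\le e^{-mc^2/2}$, for $U$ uniform on the unit sphere of $\mathbb R^m$ and a unit vector $v$.

**Proof of Claim 2.** The first estimate is Bernstein's inequality for an average of $m$ products of Gaussians. It also gives $\|\Phi u\|\lesssim\|u\|$.

Write $\kappa=\sigma\Gamma U/\sqrt m$, where $\Gamma$ is a sum of $m$ standard exponentials and $U$ is an independent uniform unit vector. Bernstein's inequality gives $|\Gamma-m|\lesssim\sqrt{mt}$. This yields the last estimate and $\|\kappa\|\lesssim\sigma\sqrt m$, and likewise $\|\kappa'\|\lesssim\sigma'\sqrt m$. The other two estimates follow from the cap bound for $U$ with $c=\sqrt{2t/m}$. ∎

**Proof of Lemma 4.** Take a maximal $r$-separated subset of $T$. By Theorem 1(i) and (iv), some map $P$ sends it into $\mathbb R^p$, with $p\lesssim1+\omega(T)^2/r^2$, multiplying distances by factors in $[1,2]$. Extend $P$ to a 2-Lipschitz map on $\mathbb R^d$, and extend its inverse to a 1-Lipschitz map $G$ on $\mathbb R^p$.

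The map $F=G\circ P$ is 2-Lipschitz and fixes the net, so it moves points of $T$ by at most $3r$. Also $F(B(x,\rho))\subset G(B(P(x),2\rho))$, which has width at most $2\rho\sqrt p$ by Theorem 1(ii). ∎

**Proof of Lemma 5.** Call $x\in N$ *good* if
$$\|\Phi f(x)-\Phi f(y)\|\le7h\|x-y\|/\sqrt m\quad\text{for all }y\in N.$$
Let $\Psi$ be a Kirszbraun extension of the restriction of $\Phi f$ to the good points, or zero if there are none. To make the choice measurable in $\Phi$, extend along a fixed dense sequence, always taking the admissible value of least norm.

Fix $x\in N$ and $\rho>0$. The set $f(B(x,\rho))-f(x)$ has radius at most $\lambda\rho$ and width at most $h\rho$. Apply Theorem 1(iii) with $t=h^2/\lambda^2$. Except with probability $e^{-t}$, the image of this set under $\Phi$ has radius at most $(2+\sqrt2)h\rho/\sqrt m$.

Take a union bound over the $O(\ln(2+\omega))$ powers of two $\rho\in[1,6\omega]$. Every other $y\in N$ satisfies $\|x-y\|\le\rho<2\|x-y\|$ for one of them. Since $2(2+\sqrt2)<7$, the point $x$ is then good. ∎

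**Proof of Claim 6.** If $R\ge\tau$, output 0. Otherwise take a maximal $R$-separated set $N_R\subset\mathcal X$, so that $\ln|N_R|\lesssim\omega^2/R^2\le R$. Output $a\in N_R$ with probability proportional to $e^{-\|a-x\|}$. This is purely 2-private. Some net point lies within $R$ of $x$, so $\Pr[\|a-x\|>R+t]\le|N_R|e^{-t}$. Take $t=\ln|N_R|+\Lambda$. ∎

**Proof of Proposition 7.** We have $r_J=\Lambda16^J=W^{2/3}$ in pure mode and $r_J=\Lambda4^J$ in approximate mode. So Claim 6 applies in both.

In pure mode,
$$W/r_j=\sqrt\Lambda\,8^J2^{-j}\ge\sqrt\Lambda\,4^J\ge\sqrt{m_j},\qquad\sigma_j=\sqrt\Lambda\,8^J2^{-j/2}.\tag{3}$$
Thus, for large $C_1$, both $F_j$ and $F_{j+1}$ are $(2,h_j)$-regular and Lemma 5 applies. Each sketch at level $j$ costs $7h_j/\sigma_j=7C_12^{-j/2}$. These costs sum to $O(1)$.

In approximate mode, fix $v=x-y$. By Gaussian concentration, $\|\Phi_jv\|\le3\|v\|$ for all $j$, except on a set of seeds of probability at most $\sum_je^{-2m_j}\le e^{-\Lambda}$. For every other seed, the log-likelihood ratio of the $z_j$ is at most
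$$\sum_j\sqrt{m_j}\,\|\Phi_jv\|/\sigma_j=\sum_j2^{j-J}\|\Phi_jv\|\le6\|v\|.$$
The anchor adds $2\|v\|$. ∎

## B Missing Details from Section 4

Write $E_j(u,v)=\langle\Phi_ju,\Phi_jv\rangle-\langle u,v\rangle$, a symmetric bilinear form. The accuracy proofs use three reductions.

1. *For a purely $O(1)$-private scheme, it suffices to treat inputs in $N$.* Moving one or two inputs to their nearest points of $N$ changes the probability of any event determined by the seed and their messages by at most a constant factor. It changes a distance by at most $2$ and an inner product by at most $2\tau$. Both changes are within the claimed errors.
2. *Each $\Psi(x)$ may be replaced by $\Phi f(x)$*, once we check that the probabilities in Lemma 5 have negligible sum. We then analyze the replaced messages without conditioning on the projections.
3. *The anchors may be treated as fixed and accurate.* They are independent of the projections and the noise, and Claim 6 applies.

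**Proof of Proposition 8.** In pure mode, (3) gives $h_j^2/4\ge4\Lambda16^J$ for $C_1\ge4$. The probabilities in Lemma 5 therefore sum to $O\big((J+1)\ln(2+W)e^{-4\Lambda16^J}\big)$, which is negligible.

Let $r=\|x-y\|$ and $u_j=F_j(x)-F_j(y)$, taking $F_j$ to be the identity in approximate mode. Then
$$\|u_j\|\le2r,\qquad\|u_j-(x-y)\|\le6r_j,\qquad\big|\|u_0\|^2-r^2\big|\le18sr.\tag{4}$$
Let $\pi_j=2^{-j/2}$ in pure mode and $\pi_j=1$ in approximate mode. If $t=q\Lambda$ with $1\le q\le j+1$, then $t\le m_j$ and
$$\sigma_j\sqrt t=r_j\sqrt{t/m_j}=\pi_js\sqrt q .$$
Expand the square in $Z_j$ and apply Claim 2. Except with probability $O(e^{-q\Lambda})$,
$$\big|Z_j-\|\Phi_ju_j\|^2\big|\lesssim\sigma_jr\sqrt t+\sigma_j^2\sqrt{m_jt}=\pi_j\sqrt q\,s(r+r_j).\tag{5}$$
The same bound holds for $Z_j'-\|\Phi_ju_{j+1}\|^2$.

*The corrections (pure mode).* Take $q=j+1$. Up to the errors in (5), $Z_j-Z_j'$ equals
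$$\|u_j\|^2-\|u_{j+1}\|^2+E_j(u_j-u_{j+1},\,u_j+u_{j+1}).$$
By (4) and Claim 2, the last term is $O(r_jr\sqrt{t/m_j})=O(\pi_j\sqrt q\,sr)$. The series $\sum_j\pi_j\sqrt{j+1}$ converges, and the failure probabilities have negligible sum. So, simultaneously for all $\ell$,
$$\sum_{j<\ell}(Z_j-Z_j')=\|u_0\|^2-\|u_\ell\|^2+O\big(s(r+r_\ell)\big).$$

*The leading term.* For each $\ell\ge\ell(r)$, use (5) with $q=1+\ell-\ell(r)$. The failure probabilities again have negligible sum. If $\ell<J$, then $r\le r_\ell$, so
$$|E_\ell(u_\ell,u_\ell)|\lesssim r^2\sqrt{t/m_\ell}\le\sqrt q\,sr.$$
If $\ell=J$, the anchor term turns the projection error into $E_J(u_J-a,u_J+a)$. Here $\|u_J-a\|\lesssim r_J$ and $\|u_J+a\|\lesssim r+r_J$, so this error is $O(\sqrt q\,s(r+r_J))$.

Combining these bounds with (4), for a suitable $C_2$ and except with negligible probability,
$$|Q_\ell-r^2|\le C_2\,(1+\ell-\ell(r))\,s(r+r_\ell)\quad\text{for all }\ell(r)\le\ell\le J.\tag{6}$$

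*The decoder.* By (6), $t=r$ satisfies (1). A largest solution exists, because the solutions are bounded and $\ell(\cdot)$ is left-continuous. Hence $\hat r\ge r$. If $\hat r\le s$ we are done.

Otherwise let $\ell=\ell(\hat r)$ and $p=\ell-\ell(r)$, and note that $r_\ell\le2\hat r$. From (1) and (6), $\hat r^2-r^2\le3C_2(2+p)s\hat r$, so
$$\hat r-r\le3C_2(2+p)s .$$
If $p\le1$, this is $O(s)$. If $p\ge2$, then $r\le r_{\ell-2}\le\hat r/2$ and $p\le\ell\le\log_2(2\hat r/s)$. Thus $\hat r/s\lesssim1+\log_2(\hat r/s)$, which forces $\hat r\lesssim s$.

By a union bound, all estimates are within $Cs$ of the true distances with probability $1-\gamma$. The Gram matrix of the inputs is then feasible for the server's problem, and any feasible solution has error at most $2Cs$.

Finally, the minimality of $J$ gives $s\lesssim\Lambda+(\omega\sqrt\Lambda)^{1/2}$ in pure mode and $s\lesssim\Lambda+(\Lambda\min\{\tau,\omega^{2/3}\})^{1/2}$ in approximate mode. Since $\Lambda\asymp L$ and $e^{-\Lambda}\le\gamma$, rescaling finishes the proof. ∎

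**Proof of Lemma 9.** Let $K=\mathrm{conv}(\mathcal X\cup-\mathcal X)$, so that $\omega(K)\le2\omega+\tau\le2W$. Put $K_j=16^{-3j}K$ and $s_j=16^{-2j}s$. Let $\Pi_j$ be the nearest-point map onto $K_j$, which is 1-Lipschitz.

Let $G_j$ come from Lemma 4 applied to $(K_j,s_j)$. We have $\omega(K_j)/s_j\le2\sqrt k\,16^{-j}$ and $16^J\le16\sqrt k$, so $G_j$ is $(2,C\sqrt k\,16^{-j})$-regular. Starting from $e_{-1}(x)=x$, define
$$p_j=\Pi_j\circ e_{j-1},\qquad f_j=G_j\circ p_j,\qquad e_j=p_j-f_j .$$
By induction, $p_j$ is $3^j$-Lipschitz and $e_j$ is $3^{j+1}$-Lipschitz. This gives (i).

Now evaluate all maps at $x\in\mathcal X$. We have $p_0=x$ and $\|e_j\|\le3s_j$. For $j\ge1$, put $v_j=e_{j-1}-p_j$. Since $0\in K_j$, both $\|p_j\|$ and $\|v_j\|$ are at most $\|e_{j-1}\|\le3s_{j-1}$. This gives (ii).

Telescoping $e_{j-1}=v_j+f_j+e_j$ yields
$$x-F(x)=v_1+\dots+v_J+e_J,$$
so $\|x-F(x)\|\lesssim s$. For $y\in K$, the nearest-point property gives $\langle v_j,16^{-3j}y-p_j\rangle\le0$. As $K$ is symmetric,
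$$|\langle v_j,y\rangle|\le16^{3j}\cdot9s_{j-1}^2\lesssim16^{-j}s^2 .$$
Also $|\langle e_J,y\rangle|\le3\eta\tau=3s^2$. Hence $|\langle F(x)-x,y\rangle|\lesssim s^2$ for all $x,y\in\mathcal X$. Part (iii) follows from
$$\langle F(x),F(y)\rangle-\langle x,y\rangle=\langle F(x)-x,y\rangle+\langle x,F(y)-y\rangle+\langle F(x)-x,F(y)-y\rangle.\qquad∎$$

**Proof of Proposition 10.** By Lemma 9, $g_j$ is $(3^{j+1},C\sqrt k)$-regular and has norm $O(\tau)$ on $\mathcal X$. Since $b_j\ge\eta/256$ and $R\le k$,
$$\sqrt{m_j}\asymp2^jb_j/\sqrt k\le128^{-j}\sqrt k.\tag{7}$$
Take $\lambda=3^{j+1}$ for both sketches at level $j$. Both then have $h/\lambda\ge C_3\sqrt k\,16^{-j}/3$. For large $C_3$ this is at least $\sqrt{m_j}$, so Lemma 5 applies. The two sketches cost $7C_3(3/8)^j$ and $7C_32^{-j}$, and summing over $j$ proves privacy.

Because $256^J\le256k/\eta$, we also have $h^2/\lambda^2\ge2\eta\ge\Lambda+\sqrt k$ for large $C_3$. Both $J$ and $\ln(2+\omega)$ are $O(\ln k)$, so the probabilities in Lemma 5 have negligible sum.

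The definition of $g_j$ gives
$$\langle F(x),F(y)\rangle=\sum_j\big(\langle f_j(x),g_j(y)\rangle+\langle g_j(x),f_j(y)\rangle\big).$$
We compare the estimator with this sum, applying Claim 2 at level $j$ with $t=(j+1)\Lambda\le m_j$. The failure probabilities have negligible sum.

*Noise.* On $\mathcal X$, both $\|f_j\|$ and $b_j$ are $O(256^{-j}\tau)$. By (7), the terms containing noise are at most a constant times
$$2^{-j}\tau\sqrt{kt}+2^j256^{-j}\tau\sqrt{kt}+k\sqrt{m_jt}\ \lesssim\ 2^{-j}\sqrt{j+1}\,\tau\eta .$$

*Projection.* For $j\ge1$, the error is $E_j(f_j(x),g_j(y))+E_j(g_j(x),f_j(y))$. For $j=0$, including the anchor terms, it is
$$E_0\big(f_0(x)-a(x),f_0(y)\big)+E_0\big(a(x),f_0(y)-a(y)\big).$$
In each term, one argument has norm $O(b_j)$ and the other has norm $O(\tau)$. By (7), each term is $O(b_j\tau\sqrt{t/m_j})=O(2^{-j}\sqrt{j+1}\,\tau\eta)$.

Summing over $j$ and using Lemma 9(iii), the estimate is within $O(\tau\eta)=O(s^2)$ of $\langle x,y\rangle$. After a union bound, the true Gram matrix is feasible, and the server's output has at most twice this error. ∎

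**Proof of Proposition 11.** Use the notation of the proof of Proposition 8, and fix a unit vector $v$. The quantity $\langle\tilde x-F_0(x),v\rangle$ is the sum of $E_J(F_J(x)-a(x),v)$, the terms $E_j(F_j(x)-F_{j+1}(x),v)$ for $j<J$, and at most two terms $\pm\langle\kappa,\Phi_jv\rangle$ per level.

In pure mode, Claim 2 with $t=(j+1)\Lambda$ bounds the contribution of level $j$ by $O(\pi_js\sqrt{j+1})$. In approximate mode only level $J$ occurs, and we take $t=\Lambda$. Since $\|F_0(x)-x\|\le3s$, we get $|\langle\tilde x-x,v\rangle|\lesssim s$ except with negligible probability. Apply this to every user with $v$ parallel to $\theta^\star$, and evaluate the loss at $\theta^\star$. ∎

## C Missing Details from Section 5

We use three published inequalities.

- *Bretagnolle–Huber* (see Tsybakov, 2009). The two error probabilities of any test between $P_0$ and $P_1$ sum to at least $\frac12e^{-\mathrm{KL}(P_1\|P_0)}$.
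- *Log-Sobolev* (see Bakry et al., 2014). For the uniform measure on a product of spheres of radius $\rho$ in $\mathbb R^k$, and positive Lipschitz $f$, we have $\mathrm{Ent}(f)\le\frac{\rho^2}{2(k-1)}\int f\|\nabla\ln f\|^2$.
- *Strong data processing* (Ahlswede and Gács, 1976; see Hadar et al., 2019). Let $x,y$ be uniform sign vectors whose coordinate pairs are independent with correlation $\beta$. If $M-x-y$ is a Markov chain, then $I(M;y)\le\beta^2I(M;x)$.

**Proof of Lemma 12.** Form $\lfloor n/2\rfloor\ge n/3$ disjoint pairs of users, and draw their inputs independently from $(\mu_0+\mu_1)/2$. Give any remaining user a fixed input, and fix the seed. A *mistake* is assigning the label $1-c$ to a pair in $U_c$. By Bretagnolle–Huber, any rule based on one pair's messages makes a mistake with probability at least
$$\tfrac14e^{-L/2}-e^{-L}\ge10e^{-L}=10\gamma/n,$$
where we used $e^L\ge2000$.

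Given all the messages, the pairs remain independent. The conditional probability of no mistake is therefore at most $\prod_i(1-\xi_i)$, where $\xi_i$ is the least posterior probability of a mistake on pair $i$. The $\xi_i$ are independent, each with mean at least $10\gamma/n$. So for every seed, the server succeeds with probability at most $e^{-10\gamma/3}<1-\gamma$. Averaging over the seed, the same bound holds for some fixed input. ∎

**Proof of Lemma 13.** Draw $x$ uniformly from $\mathcal X_1$ and a block $b$ uniformly. Under $\mu_1$, let $y$ equal $(\rho'/\rho)x_b$ on block $b$ and zero elsewhere. Under $\mu_0$, let $y$ be an independent uniform vector of norm $\rho'$ on block $b$. Put
$$U_1=\{\langle x,y\rangle=\rho\rho'\},\qquad U_0=\{\langle x,y\rangle\le\rho\rho'/2\}.$$
Then $\mu_1(U_1)=1$, and the cap bound gives $\mu_0(U_0)\ge1-e^{-k/8}\ge1-e^{-L}$.

Fix the seed, and let $M,M'$ be the two messages. Take a finite partition of the message space. For each cell $U$, privacy implies that $f_U(x)=\Pr[M\in U\mid x]$ either vanishes identically or has a 1-Lipschitz logarithm. The mutual information between $x$ and the cell of $M$ is $\sum_U\mathrm{Ent}(f_U)$. Applying the log-Sobolev inequality and taking the supremum over partitions,
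$$I(M;x)\le\frac{\rho^2}{2(k-1)} .$$
Given $b$, the law of $(M,M')$ under $\mu_0$ is the product of its marginals under $\mu_1$. By convexity, data processing and the independence of the blocks of $x$,
$$\mathrm{KL}(P_1\|P_0)\le\frac1B\sum_bI(M;x_b)\le\frac{I(M;x)}B\le\frac L2 .$$
So Lemma 12 applies. Inner-product error below $\rho\rho'/4$ would separate $U_0$ from $U_1$, which is impossible. If $B=1$ and $\rho'=\rho$, the distance is 0 on $U_1$ and at least $\rho$ on $U_0$, so distance error below $\rho/2$ is impossible too. ∎

**Proof of Proposition 14.**

*Part (a).* First take $\mathcal X=\{0,v\}$ with $\|v\|=\min\{\tau,\omega,L/2\}$. The message laws of the pairs $(0,0)$ and $(0,v)$ have divergence at most $L/2$. Lemma 12 gives error at least $\|v\|/2$.

Next let $\rho=\min\{\tau,(\omega\sqrt L/3)^{1/2}\}$. If $\rho<L$, the two-point bound already has the claimed order. Otherwise use Lemma 13 with $B=1$, $\rho'=\rho$ and $k=\lceil8\rho^2/L\rceil$. Its hypotheses hold, and the sphere has width at most $\rho\sqrt k\le3\rho^2/\sqrt L\le\omega$. The error is at least $\rho/2$, as required.

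*Part (c).* Set
$$k=\Big\lfloor\frac{\omega^2}{9\tau^2}\Big\rfloor,\qquad\rho=\min\Big\{\tau,\Big(\frac{\tau(k-1)L}2\Big)^{1/3}\Big\},\qquad B=\lfloor\tau/\rho\rfloor,\qquad\rho'=\tau .$$
The assumption on $\omega$ gives $k\ge8L$. Since $B\ge\tau/(2\rho)$, we have $B(k-1)L\ge\rho^2$. All vectors have norm at most $\tau$, and $B\le1+\tau$. Moreover,
$$\omega(\mathcal X_1)\le B\rho\sqrt k\le\omega/3,\qquad\omega(\mathcal X_2)\le\tau\big(\sqrt k+\sqrt{2\ln B}\big)\le2\omega/3 .$$
Both sets are symmetric, so their union has width at most $\omega$. Lemma 13 gives error at least $\tau\rho/4\gtrsim\min\{\tau^2,(\tau\omega\sqrt L)^{2/3}\}$. This matches the upper bound, because $\omega\ge\tau\sqrt L$.

*Part (b).* Let $D=\ln(1/\delta)$, so that $L/2\le D\le L$. Take $\mathcal X=\{0,v\}$ with $\|v\|=\min\{\tau,\omega,D/2\}$. Error below $\|v\|/2$ would distinguish $(0,0)$ from $(0,v)$ with probability $1-\delta$. Privacy would then give $1-\delta\le e^{D/2}\delta+\delta$, which is false.

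Let $\rho=\min\{\tau,(\omega/14)^{2/3}\}$. If $\rho<D$, the two-point bound suffices. Otherwise let $k=\lceil192\rho\rceil$ and $\mathcal X=\{\pm\rho/\sqrt k\}^k$. This set has width at most $\rho\sqrt k\le14\rho^{3/2}\le\omega$.

Put $\beta=\sqrt{D/(6\rho)}$. Draw uniform $x,y\in\mathcal X$ whose coordinate pairs are independent, with correlation 0 under one hypothesis and $\beta$ under the other. By Hoeffding's inequality, $\langle x,y\rangle/\rho^2$ is at most $\beta/4$ in the first case and at least $3\beta/4$ in the second, each except with probability $e^{-k\beta^2/32}\le\delta$. The corresponding distances differ by at least
$$\sqrt2\rho\big(\sqrt{1-\beta/4}-\sqrt{1-3\beta/4}\big)>\rho\beta/3 .$$
A scheme with error at most $\rho\beta/6$ thus yields a test whose two error probabilities are each at most $2\delta$.

Given the seed, let $p_x$ be the law of the first user's message, and let $q=p_{x_0}$ for a fixed $x_0\in\mathcal X$. Replace $p_x$ by $\min\{p_x,e^{2\rho}q\}$ plus the multiple of $q$ that restores total mass 1. The diameter of $\mathcal X$ is $2\rho$, so by privacy the mass moved, averaged over the seed, is at most $\delta$ for each $x$. The two error probabilities now sum to at most $6\delta$.

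The new message $\tilde M$ has law at most $(e^{2\rho}+1)q$ for every $x$. Hence $I(\tilde M;x\mid S)\le\ln(e^{2\rho}+1)\le3\rho$. By strong data processing, the divergence between the correlated and independent laws of $(S,\tilde M,y)$ is
$$I(\tilde M;y\mid S)\le3\rho\beta^2=D/2 .$$
With the other users' inputs fixed, the test is a randomized function of $(S,\tilde M,y)$. Bretagnolle–Huber gives $6\delta\ge\sqrt\delta/2$, which is false for $\delta\le10^{-3}$. The error therefore exceeds $\rho\beta/6\asymp\sqrt{L\rho}$. Since $\rho\ge D\ge L/2$, this has the claimed order. ∎
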